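# A SHORT PROOF OF HARTUNG'S EXTENSION OF SION'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Hartung's saddle point theorem, for semicontinuous quasi-concave-convex payoffs on convex sets with one sup-compact and one inf-compact section, is proved from the connectedness of convex sets and the finite intersection property alone.**

**I. Introduction.** By Sion's theorem [8], a two-person zero-sum game with a semicontinuous quasi-concave-convex payoff has a saddle point if the strategy sets are convex and compact. Hartung [2, Theorem 1] showed that compactness is needed only for the level sets belonging to one strategy of each player. His proof refers for its central step to that of Sion, which rests on the theorems of Knaster–Kuratowski–Mazurkiewicz and Helly. Sion's theorem also has elementary proofs based on connectedness; the shortest known to us are those of Komiya [7] and Kindler [4].

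We first prove Hartung's theorem directly, quoting no minimax, fixed point or separation theorem. The plan, like Komiya's, is to merge two strategies into one. Here connectedness is applied only to sets which are open or closed by hypothesis. This removes the limit argument from his proof and makes the merging step independent of compactness, so that noncompact sets cost nothing extra. We then state what is taken from earlier proofs and what is saved.

**II. The minimax theorem.** Let $X$ and $Y$ be nonempty convex subsets of real topological vector spaces, with the relative topologies. For $f:X\times Y\to\mathbf R$ and $c\in\mathbf R$ put

$$A(y,c):=\{x\in X\mid f(x,y)\ge c\},\qquad B(x,c):=\{y\in Y\mid f(x,y)\le c\}.$$

DEFINITION 1. The function $f$ is called

(a) *u.s.c.-l.s.c.* if all the sets $A(y,c)$ and $B(x,c)$ are closed,

(b) *quasi-concave-convex* if all these sets are convex,

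(c) *$(x_1,y_1)$-sup inf-compact* if $A(y_1,c)$ and $B(x_1,c)$ are compact for every $c$.

Under (b) the set $\{x\mid f(x,y)>c\}$ is convex too, being the union of the nested sets $A(y,a)$, $a>c$. Every convex set is connected, which we use in this form:

$(*)$ If a convex set is covered by two relatively open sets, or by two relatively closed sets, and meets both, then it meets their intersection.

THEOREM 1 (Hartung). *Let $f$ be u.s.c.-l.s.c., quasi-concave-convex, and $(x_1,y_1)$-sup inf-compact for some $(x_1,y_1)\in X\times Y$. Then $f$ has a saddle point $(x_0,y_0)$, that is,*

$$\max_{x\in X}f(x,y_0)=f(x_0,y_0)=\min_{y\in Y}f(x_0,y),$$

*and*

$$\max_{x\in X}\inf_{y\in Y}f(x,y)=f(x_0,y_0)=\min_{y\in Y}\sup_{x\in X}f(x,y).$$

*Proof.* (i) *Let $p,q\in Y$ and $c\in\mathbf R$. If a convex set $K\subset X$ is the union of*

$$U:=\{x\in K\mid f(x,p)<c\}\quad\text{and}\quad V:=\{x\in K\mid f(x,q)<c\},$$

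*then some $r\in Y$ satisfies $f(x,r)\le c$ for all $x\in K$.*

On the segment $[p,q]$ consider

$$P:=[p,q]\cap\bigcap_{x\in U}B(x,c),\qquad Q:=[p,q]\cap\bigcap_{x\in V}B(x,c).$$

These sets are closed in $[p,q]$, and $p\in P$, $q\in Q$.

Let $y\in[p,q]$. For $x\in U\cap V$ the convex set $B(x,c)$ contains $p$ and $q$, hence $y$. So the convex set $\{x\in K\mid f(x,y)>c\}$ misses $U\cap V$. Since $U$ and $V$ are open in $K$, by $(*)$ it misses $U$ or it misses $V$. This says that $y\in P$ or $y\in Q$.

Thus $P$ and $Q$ cover $[p,q]$, and by $(*)$ they have a common point $r$. It satisfies $f(x,r)\le c$ on $U\cup V=K$.

(ii) *Let $v:=\inf_y\sup_x f(x,y)$. Then some $x_0\in X$ satisfies $f(x_0,y)\ge v$ for all $y\in Y$.*

We may assume $v>-\infty$. What we need is a common point of the family $\mathcal A$ of closed convex sets $A(y,c)$, $y\in Y$, $c<v$. Call a convex subset of $X$ a *transversal* if it meets every member of $\mathcal A$. By the definition of $v$, the set $X$ is a transversal.

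If $K$ is a transversal and $A(p,a)\in\mathcal A$, then $K\cap A(p,a)$ is again a transversal. For suppose it misses $A(q,b)\in\mathcal A$. Then (i) applies with $c=\max(a,b)<v$, and gives an $r$ such that $K$ misses $A(r,c')$ for $c<c'<v$. This is impossible for a transversal.

Consequently every finite intersection of members of $\mathcal A$ is a transversal, and so is not empty. As $\mathcal A$ has a compact member $A(y_1,c)$, all its members have a common point $x_0$.

(iii) Let $w:=\sup_x\inf_y f(x,y)$; clearly $w\le v$. The function $(y,x)\mapsto-f(x,y)$ on $Y\times X$ satisfies the same hypotheses as $f$. Applied to it, (ii) gives a $y_0$ with $f(x,y_0)\le w$ for all $x$. Therefore

$$f(x,y_0)\le w\le v\le f(x_0,y)\qquad(x\in X,\ y\in Y).$$

Taking $x=x_0$ and $y=y_0$ shows $w=v=f(x_0,y_0)$, and both assertions follow. ∎

REMARK. In [2] the conclusion is written $\max\min f=\min\max f$. As in part (iii) of the proof given there, this means that the inner extrema are attained at the optimal strategies. Elsewhere they need not exist: $f(x,y)=(1-2x)y$ on $[0,1]\times[0,\infty)$ satisfies the hypotheses with $x_1=y_1=0$, while $f(1,\cdot)$ is unbounded below. So Theorem 1 is the full result of [2], and supplies the saddle points needed for the barrier method of that paper.

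Parts (i) and (ii) use lower semicontinuity only on segments, and compactness only for one member of $\mathcal A$. They therefore also prove the following one-sided form, which contains [8, Corollary 3.3]. We do not claim the statement as new.

COROLLARY. *Let $f$ be quasi-concave-convex, upper semicontinuous in $x$, and lower semicontinuous in $y$ on every segment of $Y$. Suppose that $X$ is compact, or that $A(y_1,c)$ is compact for some $y_1\in Y$ and some real $c<\inf_y\sup_x f(x,y)$. Then*

$$\max_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y).$$

**III. Relation to earlier proofs.** The use of connectedness in minimax theorems traces back to Wu [10] and Tuy [9], and to the level set method of Joó [3] (cf. [1]). The passage from two strategies to finitely many, by restricting the opponent to a level set, goes back to Kneser [5]. Neither idea is ours.

The closest proof is Komiya's [7], whose method is written out in detail, for Hadamard spaces, in [6, Lemmas 3.3 and 3.4]. Our parts (i) and (ii) take the place of his two lemmas, with the players interchanged. He argues by contradiction, with closed level sets at two heights $\alpha<\beta$. He splits the segment into two disjoint sets, according to which endpoint's level set contains that of the moving point. To show these sets closed, he follows a convergent sequence, passes from one height to the other, and uses the splitting once more.

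The new point is to give the moving point its *strict* level set, at the same height as the endpoints. The two parts of the segment then become the intersections $P$ and $Q$, which may overlap. This has three effects.

(a) There is nothing to prove about closedness. The sequence argument and the paired level sets disappear. All that remains of the second height is the choice of $c'$ in (ii).

(b) No level set in (i) has to be nonempty and no extremum has to be attained. Komiya's lemmas assume a compact strategy set and use minima over it, whereas (i) holds for every convex $K$. The induction thus shrinks to the remark on transversals, with no separate empty case.

(c) Compactness is used once for each player, and that use produces the optimal strategy itself. No reduction to compact strategy sets is needed, nor the separate existence proof for the outer extrema in part (i) of Hartung's proof.

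Kindler's proof [4], as we recall it, treats compact sets by an induction that uses the one-dimensional cases of both the Knaster–Kuratowski–Mazurkiewicz theorem and Helly's theorem. We have not compared it with ours line by line. The first of these tools is $(*)$ for a segment; the second is not needed above.
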